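# Necessary and sufficient conditions and exact asymptotics for the order $h^{3/2}$ in linear-quadratic problems with control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an abstract linear-quadratic control problem on an interval with constant bounds on the control. Only the control is discretized, by continuous piecewise linear functions on uniform grids. Rösch proved the $L^2$-order $h^{3/2}$ for optimal controls and adjoint states that are Lipschitz continuous and piecewise $C^2$. We show that this order holds if and only if the optimal control belongs to $B^{3/2}_{2,\infty}$ and an explicit condition holds at two grid points. The second condition is automatic for Lipschitz controls, so that nothing is then required of the adjoint state or the active set. Every other order in $(1/2,2]$ is characterized by the smoothness of the optimal control alone. We also determine the leading term of the error if the solution operator is compact, the derivative of the control has bounded variation, and the adjoint state has one-sided derivatives at the kinks of the control.

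**Keywords:** Linear-quadratic optimal control, control constraints, error estimates, inverse theorems, sharp constants.

**AMS subject classification:** 49N10, 49M25, 41A27, 65K10

## 1 Introduction

We consider the optimal control problem

$$(P)\begin{cases} \min\ J(u)=\frac12\|Su-y_d\|_Y^2+\frac\nu2\|u\|_U^2\\ \text{subject to } u\in C=\{u\in U\mid a\le u\le b \text{ a.e.}\}.\end{cases}$$

Here $U=L^2(0,T)$, $S$ is a bounded linear operator from $U$ into a Hilbert space $Y$, $y_d\in Y$, $\nu>0$, and $a<b$ are real numbers. With the space $U_h$ of continuous piecewise linear functions on the uniform grid of width $h$, the discrete problem is

$$(P_h)\qquad \min\ J(u)\quad\text{subject to } u\in C_h=C\cap U_h .$$

The unique solutions are denoted by $\bar u$ and $u_h$.

Piecewise constant controls give the order $h$, see Falk [10], Geveci [12], and Arada/Casas/Tröltzsch [2]. For $(P_h)$, Rösch [16] proved $\|\bar u-u_h\|_U\le ch^{3/2}$ under two assumptions: (A) the optimal control and (B) the adjoint state are Lipschitz continuous and of class $C^2$ on each of finitely many closed subintervals covering $[0,T]$.

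For elliptic problems, Casas [5] and Casas/Mateos [6] obtained $o(h)$ from the regularity of the adjoint state. The order $3/2$ is proved in [6] and by Becker/Vexler [3] under assumptions on the boundary of the active set. Meyer/Rösch [15] treat the maximum norm. Higher accuracy is available for different methods, namely postprocessing [14] and variational discretization [13], [11].

The argument closest to ours uses an interpolant that is set equal to the bound at all nodes next to the active set, see [6] and Apel/Mateos/Pfefferer/Rösch [1, (3.6)]. This already removes the multiplier from the estimate. To reach orders up to $3/2$, the error of that interpolant is then bounded using assumptions on the kinks or the active set.

These results give sufficient conditions and upper bounds. We go further in three ways.

- Theorem 1 gives a necessary and sufficient condition for the order $3/2$, valid for every problem $(P)$.
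- Theorem 2 characterizes all orders in $(1/2,2]$. It also covers the other $L^r$-norms under a mapping property of $S$. The adjoint state may be an arbitrary $L^2$-function.
- Theorem 3 replaces the upper bound by an asymptotic equality. It needs a compact $S$ and regularity assumptions weaker than (A) and (B), and it allows infinitely many kinks.

To our knowledge these results are new. The tools from approximation theory are classical, and we name their sources where we use them.

Throughout, $h=T/n$, where $n$ runs through **all** integers $n\ge4$. The nodes are $t_i=ih$, the hat functions are $e_i$ $(i=0,\dots,n)$, and $I_h$ is nodal interpolation. We put

$$m_i=(1,e_i)_U,\qquad \langle f\rangle_i=(f,e_i)_U/m_i .$$

The norm of $L^r(0,T)$ is $\|\cdot\|_r$. Constants $c>0$ may depend on the problem, but not on $h$.

Section 2 states the results, and Section 3 collects auxiliary lemmas. The theorems are proved in Section 4. Section 5 contains a comparison with published computations and two counterexamples.

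## 2 Optimality conditions and error estimates

Let $\bar p=S^*(S\bar u-y_d)$ be the adjoint state and $q=-\bar p/\nu$. We write $\pi$ for the projection of $\mathbb R$ onto $[a,b]$ and $\Pi_h$ for the projection of $U$ onto $C_h$. The standard optimality conditions [16, Lemma 1] can be written as follows.

**Lemma 1** *The solutions of $(P)$ and $(P_h)$ are characterized by*

$$\bar u=\pi(q)\ \text{ a.e.},\qquad u_h=\Pi_hq_h\quad\text{with}\quad q_h=q-\nu^{-1}S^*S(u_h-\bar u).$$

Thus, up to null sets, the multiplier $\lambda=q-\bar u$ is negative only where $\bar u=a$ and positive only where $\bar u=b$.

We measure smoothness by the second differences $\Delta_t^2u(x)=u(x)-2u(x+t)+u(x+2t)$. For $1\le r\le\infty$ and $0<s\le2$ let

$$\omega(u,\delta)_r=\sup_{0<t\le\delta}\|\Delta_t^2u\|_{L^r(0,T-2t)},\qquad N^s_r=\{u\in L^r\mid \omega(u,\delta)_r=O(\delta^s)\}.$$

For $s<2$ this is the Nikolskii space $B^s_{r,\infty}$. Moreover, $N^2_r=W^{2,r}$ for $r>1$, and $N_1^2$ consists of the absolutely continuous functions with $u'\in BV$, see [8, Ch. 2]. For $s>1/r$ the space $N_r^s$ is embedded in $C[0,T]$, and we use continuous representatives.

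If $\bar u$ is continuous, we define

$$\beta_i=\begin{cases}\min\{\bar u(t_i)-a,\ -\langle\lambda\rangle_i\}&\text{if }\langle\lambda\rangle_i\le0,\\ \min\{b-\bar u(t_i),\ \langle\lambda\rangle_i\}&\text{if }\langle\lambda\rangle_i>0.\end{cases}$$

We call $z$ a *contact point* if $\bar u(z)\in\{a,b\}$. By the sign property of $\lambda$, whenever $\beta_i\ne0$ there is a contact point $z\in(0,T)$ with

$$|z-t_i|<h\quad\text{and}\quad\beta_i\le|\bar u(t_i)-\bar u(z)|.\tag{2.1}$$

Assumptions (A) and (B) are replaced by the following conditions.

**Condition (A′):** $\bar u\in N_2^{3/2}=B^{3/2}_{2,\infty}(0,T)$.

**Condition (B′):** $\beta_1+\beta_{n-1}=O(h)$.

**Theorem 1** *The estimate*

$$\|\bar u-u_h\|_U\le c\,h^{3/2}\tag{2.2}$$

*holds if and only if (A′) and (B′) hold. If $\bar u$ is Lipschitz continuous, then (2.2) is equivalent to (A′) alone. In general, (A′) implies $\|\bar u-u_h\|_U\le ch^{3/2}\ln(T/h)$.*

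The logarithm cannot be improved, see Test 2.

**Remark 1** By (2.1), a continuous $\bar u$ satisfies (B′) as soon as $|\bar u(t)-\bar u(t_*)|\le c|t-t_*|$ at each end point $t_*\in\{0,T\}$ that is a contact point.

For other norms we need a mapping property of $S$. It is void for $r=2$.

**Assumption $(S_r)$:** If $r<2$, then $\|Sv\|_Y\le c\|v\|_r$ for all $v\in U$. If $r>2$, then $\|S^*Sv\|_r\le c\|v\|_2$ for all $v\in U$.

**Theorem 2** *Let $1\le r\le\infty$ and $1/r<s\le2$, and assume $(S_r)$.*

*(i) If $s\ne1+1/r$, then $\|\bar u-u_h\|_r=O(h^s)$ if and only if $\bar u\in N^s_r$.*

*(ii) If $s=1+1/r$, then $\|\bar u-u_h\|_r=O(h^s)$ if and only if $\bar u\in N^s_r$ and (B′) holds. The condition $\bar u\in N_r^s$ alone gives $O(h^s\ln(T/h))$.*

For instance, the $L^2$-error is $O(h^2)$ exactly if $\bar u\in H^2$. Under $(S_1)$, the $L^1$-error is $O(h^2)$ exactly if $\bar u\in N_1^2$, since such functions are Lipschitz continuous. For $r=2$, the equivalence in (i) fails for every $s\in(0,1/2]$, see Test 3.

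We turn to the leading term of the error.

**Assumption (C):** The control $\bar u$ is absolutely continuous with $\bar u'\in BV$. The adjoint state has finite left and right derivatives at every point of the set of kinks

$$Z=\{\tau\in(0,T)\mid \sigma_\tau:=|\bar u'(\tau+)-\bar u'(\tau-)|>0\}.$$

Assumption (C) follows from (A) and (B). It also holds whenever $\bar p\in W^{2,1}(0,T)$, because truncation preserves the class of functions with derivative in $BV$ (Savaré [17]). The set $Z$ may be infinite, but $\sum\sigma_\tau<\infty$.

Let $\theta_0=(3+\sqrt3)/6$, and let $\Phi$ be the $1$-periodic function with

$$\Phi(\theta)=\begin{cases}\frac{\sqrt3}{6}\theta^2-\frac13\theta^3&\text{for }\theta_0-1\le\theta\le0,\\[2pt] \frac{\sqrt3}{6}\theta^2-\frac23\theta^3+\frac{3-\sqrt3}{3}\theta^4&\text{for }0\le\theta\le\theta_0.\end{cases}\tag{2.3}$$

**Theorem 3** *Let $S$ be compact and assume (C). Then*

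$$\|\bar u-u_h\|_U^2=h^3\sum_{\tau\in Z}\sigma_\tau^2\,\Phi_\tau(\tau/h)+o(h^3).\tag{2.4}$$

*The functions $\Phi_\tau$ are continuous, $1$-periodic, nonnegative, and bounded by an absolute constant. They vanish exactly at the integers. Each depends only on the one-sided derivatives of $\bar p$ at $\tau$ and on which bound, if any, is attained there.*

*If $\bar p$ is differentiable at $\tau\in Z$, then $\Phi_\tau(\theta)=\Phi(\theta)$ if the bound is active to the left of $\tau$, and $\Phi_\tau(\theta)=\Phi(-\theta)$ if it is active to the right.*

**Corollary 1** *Under the assumptions of Theorem 3 the following holds.*

*(i) $\liminf_{h\to0}h^{-3/2}\|\bar u-u_h\|_U=0$.*

*(ii) $\|\bar u-u_h\|_U=o(h^{3/2})$ if and only if $Z=\emptyset$.*

*(iii) If $\bar p$ is differentiable at all kinks, then*

$$\limsup_{h\to0}\,h^{-3}\|\bar u-u_h\|_U^2\le\frac{\sqrt3}{108}\sum_{\tau\in Z}\sigma_\tau^2 .$$

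*Equality holds if $T$ and the kinks are linearly independent over $\mathbb Q$.*

## 3 Auxiliary results

We identify $v\in U_h$ with its vector of nodal values. Put $|v|_r=(\sum_i m_i|v_i|^r)^{1/r}$, with the usual modification for $r=\infty$. Let $(Av)_i=\frac12(v_{i-1}+v_{i+1})$, where $v_{-1}=v_1$ and $v_{n+1}=v_{n-1}$. The entries of the mass matrix give

$$\tfrac32\langle v\rangle_i=v_i+\tfrac12(Av)_i\qquad(i=0,\dots,n).\tag{3.1}$$

Jensen's inequality yields

$$|Av|_r\le|v|_r,\qquad |\langle f\rangle|_r\le\|f\|_r,\qquad \|v\|_r\le|v|_r.$$

Together with (3.1), this also gives $|v|_r\le3\|v\|_r$.

We introduce the auxiliary control $w_h=\Pi_hq$ and, for $v\in U_h$, the residual

$$R_i(v)=v_i-\pi\big(v_i+\tfrac32\langle q-v\rangle_i\big).$$

The next lemma adapts the diagonal dominance argument known for the linear $L^2$-projection, see Ciesielski [7].

**Lemma 2** *For $1\le r\le\infty$, $f,g\in U$, and $v\in U_h$,*

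$$\|\Pi_hf-\Pi_hg\|_r\le3\|f-g\|_r,\qquad \tfrac23|R(v)|_r\le|v-w_h|_r\le2|R(v)|_r .$$

*Proof:* A function $w\in C_h$ equals $\Pi_hf$ if and only if $\langle f-w\rangle_i(y-w_i)\le0$ for all $y\in[a,b]$ and all $i$. By (3.1), this means that $w$ is a fixed point of

$$F_f(v)_i=\pi\big(v_i+\tfrac32\langle f-v\rangle_i\big)=\pi\big(\tfrac32\langle f\rangle_i-\tfrac12(Av)_i\big).\tag{3.2}$$

We have

$$|F_f(v)-F_g(w)|_r\le\tfrac32\|f-g\|_r+\tfrac12|v-w|_r.$$

Inserting the two fixed points proves the first assertion. The second follows from $R(v)=(v-w_h)-(F_q(v)-F_q(w_h))$. □

**Lemma 3** *We have*

$$\|u_h-w_h\|_2\le\frac1{2\sqrt\nu}\|S(\bar u-w_h)\|_Y.\tag{3.3}$$

*Under $(S_r)$, moreover,*

$$c^{-1}\|\bar u-w_h\|_r\le\|\bar u-u_h\|_r\le c\|\bar u-w_h\|_r.$$

*Proof:* Let $d=u_h-w_h$. Adding the variational inequalities of the two projections gives

$$\nu\|d\|_2^2\le\nu(q_h-q,d)_U=(S(\bar u-w_h),Sd)_Y-\|Sd\|_Y^2\le\tfrac14\|S(\bar u-w_h)\|_Y^2.$$

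This is (3.3). It remains to bound $\|d\|_r$ by a multiple of each of the two errors.

Let $r\le2$. Then $\|d\|_r\le c\|d\|_2\le c\|\bar u-w_h\|_r$ by (3.3) and $(S_r)$. Also $\|d\|_2\le\|q_h-q\|_2\le c\|\bar u-u_h\|_r$.

Let $r>2$. Lemma 2 and $(S_r)$ give $\|d\|_r\le3\|q_h-q\|_r\le c\|\bar u-u_h\|_2$. The last norm is at most $c\|\bar u-u_h\|_r$. By (3.3), it is also at most $c\|\bar u-w_h\|_r$. □

For an interval $I\subset[0,T]$, let $E(I)$ be the distance in $L^\infty(I)$ from $\bar u$ to the affine functions. The following estimate belongs to the theory of averaged moduli, see Sendov/Popov [18].

**Lemma 4** *Let $\bar u\in N_r^s$ with $1/r<s\le2$. Let $I_k\subset[0,T]$ be intervals of the same length $\delta$ such that almost every point lies in at most four of them. Then*

$$\Big(\sum_k\delta\,E(I_k)^r\Big)^{1/r}\le c\,\delta^s,$$

*with $c$ independent of the intervals and the usual modification for $r=\infty$. In particular, $E(I)\le c|I|^{s-1/r}$ for every interval $I$.*

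*Proof:* For $r=\infty$ this is Whitney's inequality $E(I)\le c\,\omega(\bar u,|I|/2)_\infty$. For $r<\infty$ we use its averaged form [8, Ch. 6, §§4–5]:

$$\min_{\ell\text{ affine}}\|\bar u-\ell\|_{L^r(I)}^r\le\frac c{|I|}\int_0^{|I|/2}\int_{\{x\mid[x,x+2t]\subset I\}}|\Delta_t^2\bar u(x)|^r\,dx\,dt .$$

Divide $I_k$ into $2^j$ equal parts. Let $g_{jk}$ be a best affine $L^r$-approximation of $\bar u$ on each part, and put $\varepsilon_{jk}=\|\bar u-g_{jk}\|_{L^r(I_k)}$. Summation of Whitney's inequality gives

$$\Big(\sum_k\varepsilon_{jk}^r\Big)^{1/r}\le c(2^{-j}\delta)^s.$$

The inverse inequality for affine functions and $\varepsilon_{j+1,k}\le\varepsilon_{jk}$ yield

$$E(I_k)\le\sum_{j\ge0}\|g_{j+1,k}-g_{jk}\|_{L^\infty(I_k)}\le c\sum_{j\ge0}(2^{-j}\delta)^{-1/r}\varepsilon_{jk}.$$

By Minkowski's inequality, the quantity in the assertion is at most $c\delta^s\sum_j2^{j(1/r-s)}$. This series converges. □

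The next observation replaces the counting of switching points. Near a contact point, first differences are controlled by second differences.

**Lemma 5** *Let $\bar u$ be continuous, let $z$ be a contact point, and let $z\pm t\in I$. Then*

$$|\bar u(z+t)-\bar u(z)|\le4E(I).\tag{3.4}$$

*Consequently, $\beta_i\le4E([t_{i-2},t_{i+2}])$ for $2\le i\le n-2$.*

*Proof:* Since $\bar u$ has a global extremum at $z$, the increments $\bar u(z\pm t)-\bar u(z)$ are both nonnegative or both nonpositive. Hence

$$|\bar u(z+t)-\bar u(z)|\le|\bar u(z+t)-2\bar u(z)+\bar u(z-t)|\le4E(I),$$

because second differences annihilate affine functions. If $\beta_i\neq0$, take $z$ from (2.1) and $t=t_i-z$. The reflected point $2z-t_i$ lies in $[t_{i-2},t_{i+2}]$. □

At the four remaining nodes the reflected point may leave $[0,T]$. This is the origin of (B′).

**Lemma 6** *Let $\bar u\in N_r^s$ with $1/r<s\le2$, and put $\alpha=s-1/r$. Then $\beta_0+\beta_n\le ch^\alpha$ and*

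$$\beta_1+\beta_{n-1}\le\begin{cases}ch^\alpha&\text{if }\alpha\ne1,\\ ch\ln(T/h)&\text{if }\alpha=1.\end{cases}$$

*Proof:* By symmetry it suffices to treat $i\in\{0,1\}$ with $\beta_i\ne0$. Take $z\in(0,2h)$ from (2.1). By (3.4) and Lemma 4,

$$|\bar u(0)-\bar u(z)|\le4E([0,2z])\le cz^\alpha.\tag{3.5}$$

This settles $i=0$. For $i=1$ it gives $\beta_1\le ch^\alpha+h|D(h)|$, where $D(t)=(\bar u(t)-\bar u(0))/t$.

Comparison with the best affine approximation on $[0,t]$ shows

$$|D(t)-D(t')|\le6E([0,t])/t\le ct^{\alpha-1}\qquad\text{for }t/2\le t'\le t\le T.$$

If $\alpha\le1$, we sum this inequality along a dyadic chain from $h$ to $T$. We obtain $|D(h)|\le ch^{\alpha-1}$ for $\alpha<1$, and $|D(h)|\le c\ln(T/h)$ for $\alpha=1$.

If $\alpha>1$, we sum along a dyadic chain from $h$ to $z$ and obtain $|D(h)-D(z)|\le ch^{\alpha-1}$. By (3.5), also $|D(z)|\le ch^{\alpha-1}$. □

Necessity rests on an inverse estimate. Results of this type are classical, see Butler/Richards [4] and [8, Ch. 12]. We include a short proof.

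**Lemma 7** *Let $u\in L^r(0,T)$, let $N\ge4$ be even, and let $v_n\in U_{T/n}$ for $N<n\le2N$. Then*

$$\omega\big(u,T/(20N)\big)_r\le16\max_{N<n\le2N}\|u-v_n\|_r .$$

*Proof:* We may take $T=1$. Fix $0<t\le1/(20N)$ and $x\in[0,1-2t]$. Call $n\in(N,2N]$ *bad* if $(x,x+2t)$ contains a multiple of $1/n$, and *good* otherwise. We claim that at least $N/4$ numbers are good.

By reflection we may assume $x\le1/2$, and we may assume that a bad number exists. For every bad $n$, the fractional part of $nx$ lies in $(4/5,1)$, since $2nt\le1/5$. In particular, $Nx/2>1/5$.

Let $k$ be the least positive integer with $kx\ge1/5$. Then $k\le N/2$ and $kx\le1/2$, so $n$ and $n+k$ cannot both be bad. Each of the $N/2$ pairs $\{n,n+k\}$ with $N<n\le3N/2$ therefore contains a good number. Since a number lies in at most two pairs, the claim follows.

For good $n$ we have $\Delta_t^2v_n(x)=0$. Thus

$$|\Delta_t^2u(x)|\le\frac4N\sum_{N<n\le2N}|\Delta_t^2(u-v_n)(x)|.$$

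Taking $L^r$-norms finishes the proof. □

## 4 Error estimates

Let $\bar u$ be continuous. By the definition of $\beta_i$, the number $|\bar u(t_i)-\pi(\bar u(t_i)+\frac32\langle\lambda\rangle_i)|$ lies between $\beta_i$ and $\frac32\beta_i$. Since $q-I_h\bar u=\lambda+(\bar u-I_h\bar u)$, we obtain

$$\beta_i-\tfrac32|\langle\bar u-I_h\bar u\rangle_i|\le|R_i(I_h\bar u)|\le\tfrac32\beta_i+\tfrac32|\langle\bar u-I_h\bar u\rangle_i|.\tag{4.1}$$

*Proof of Theorems 1 and 2:* Let $\bar u\in N_r^s$. On a grid interval $I$ we have $|\bar u-I_h\bar u|\le2E(I)$. Lemmas 4, 5, and 6 therefore give

$$\|\bar u-I_h\bar u\|_r\le ch^s,\qquad|\beta|_r\le ch^s+h^{1/r}(\beta_1+\beta_{n-1}).$$

Lemmas 2 and 3 and the upper bound in (4.1) yield

$$\|\bar u-u_h\|_r\le c\big(\|\bar u-I_h\bar u\|_r+|R(I_h\bar u)|_r\big)\le c\big(h^s+h^{1/r}(\beta_1+\beta_{n-1})\big).\tag{4.2}$$

The same lemmas and the lower bound in (4.1) yield

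$$h^{1/r}(\beta_1+\beta_{n-1})\le c\big(\|I_h\bar u-w_h\|_r+h^s\big)\le c\big(\|\bar u-u_h\|_r+h^s\big).\tag{4.3}$$

All upper bounds in Theorem 2 follow from (4.2), combined with Lemma 6 or with (B′).

Conversely, let $\|\bar u-u_h\|_r=O(h^s)$. Lemma 7 and the monotonicity of $\omega$ show $\bar u\in N^s_r$. Hence (4.3) applies, and for $s=1+1/r$ it gives (B′). This proves Theorem 2.

Theorem 1 is the case $r=2$, $s=3/2$, together with Remark 1. □

For Theorem 3 we study the problem obtained by magnifying a kink. In the next lemma, the means $\langle\cdot\rangle_i$ refer to the hat functions of the grid $\mathbb Z$.

**Lemma 8** *Let $K$ be one of the sets $[0,\infty)$, $(-\infty,0]$, $\mathbb R$, with projection $\pi_K$. Let $g$ be linear on each of $(-\infty,0]$ and $[0,\infty)$, with $g(0)=0$. Assume that the derivative of $\psi=\pi_K(g)$ has a jump of modulus $\sigma>0$ at $0$.*

*For every $\theta\in\mathbb R$ there is exactly one continuous function $W_\theta$, piecewise linear on the grid $\mathbb Z$, such that $L_\theta=W_\theta-\psi(\cdot-\theta)$ is bounded and*

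$$W_\theta(i)=\pi_K\big(W_\theta(i)+\tfrac32\langle g(\cdot-\theta)-W_\theta\rangle_i\big)\qquad(i\in\mathbb Z).\tag{4.4}$$

*With an absolute constant $c$,*

$$|L_\theta(x)|\le c\,\sigma\,2^{-|x-\theta|}.\tag{4.5}$$

*The function $\Psi(\theta)=\sigma^{-2}\int_{\mathbb R}L_\theta^2$ is continuous and $1$-periodic, and it vanishes exactly on $\mathbb Z$. If $g$ is linear on $\mathbb R$, then $\Psi(\theta)=\Phi(\theta)$ if $\psi$ vanishes on $(-\infty,0]$, and $\Psi(\theta)=\Phi(-\theta)$ otherwise.*

*Proof:* *Existence and decay.* Put $z_i^0=\psi(i-\theta)$. As in (3.2), the right side of (4.4) defines a map $F$ on sequences with Lipschitz constant $1/2$ in the supremum norm.

If $|i-\theta|\ge1$, then $g(\cdot-\theta)$ and $\psi(\cdot-\theta)$ are affine on $[i-1,i+1]$, and so $F(z^0)_i=z^0_i$. For the other indices we claim $|F(z^0)_i-z_i^0|\le c\sigma$. If $g=\psi$, this follows because the interpolation error of $\psi(\cdot-\theta)$ is at most $\sigma$. If $g\ne\psi$, we may assume $K=[0,\infty)$. Then $\psi$ vanishes on a half-line, so $0\le\psi(x)\le\sigma|x|$. As $g\le\psi$ and $z^0\ge0$, we get

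$$0\le F(z^0)_i\le\tfrac32\langle\psi(\cdot-\theta)\rangle_i\le3\sigma,\qquad 0\le z^0_i\le\sigma,$$

which proves the claim.

Thus $F$ has a unique fixed point in $z^0+\ell^\infty$. For the iterates $z^{k+1}=F(z^k)$, the difference $z^{k+1}-z^k$ is bounded by $c\sigma2^{-k}$ and supported in $\{|i-\theta|<k+1\}$. Summation gives (4.5) at the nodes. It extends to all $x$, since $\psi(\cdot-\theta)$ differs from its interpolant only in the interval containing $\theta$, and there by at most $\sigma$.

*Properties of $\Psi$.* The set $z^0+\ell^\infty$ does not depend on $\theta$, and $F$ is Lipschitz continuous in $\theta$. Hence the fixed point is continuous in $\theta$, and so is $\Psi$ by dominated convergence. Periodicity follows from uniqueness.

If $\theta\in\mathbb Z$, then $\psi(\cdot-\theta)$ also satisfies (4.4) at $i=\theta$, because $g-\psi$ takes values in the polar cone of $K$. So $L_\theta=0$. If $\theta\notin\mathbb Z$, then $L_\theta$ has a kink at $\theta$ and is not zero.

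*Linear $g$.* By scaling, change of sign, and reflection, it suffices to treat $g(x)=x$, $K=[0,\infty)$, and $\theta_0-1\le\theta\le\theta_0$. Let $\varrho=2-\sqrt3$, so that $\varrho^2-4\varrho+1=0$. Let $\chi$ be the piecewise linear function on $[0,\infty)$ with $\chi(i)=(-\varrho)^i$. We claim

$$W_\theta(x)=0\quad(x\le0),\qquad W_\theta(x)=x-\theta+\theta\chi(x)\quad(x\ge0).$$

With $\gamma_i=\langle g(\cdot-\theta)-W_\theta\rangle_i$, equation (4.4) means $W_\theta(i)\ge0$, $\gamma_i\le0$, and $\gamma_iW_\theta(i)=0$. These conditions hold:

- For $i\le-1$ we have $\gamma_i=i-\theta<0$.
- For $i=0$ we have $6\gamma_0=-1-(3+\sqrt3)\theta\le0$, since $\theta\ge\theta_0-1$.
- For $i\ge1$ we have $\gamma_i=0$. Moreover, $W_\theta(1)=1-(3-\sqrt3)\theta\ge0$ since $\theta\le\theta_0$, and $W_\theta(i)\ge i-2|\theta|>0$ for $i\ge2$.

Next,

$$\int_0^\infty\chi^2=\frac{1-\varrho+\varrho^2}{3(1-\varrho^2)}=\frac{\sqrt3}6.$$

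For $\theta\le0$, the function $L_\theta$ equals $\theta-x$ on $[\theta,0]$, equals $\theta\chi$ on $[0,\infty)$, and vanishes elsewhere. This gives the first line of (2.3). For $\theta\ge0$, it equals $\theta\chi-(\theta-x)^+$ on $[0,\infty)$ and vanishes elsewhere. Hence

$$\Psi(\theta)=\frac{\sqrt3}6\theta^2-2\theta\int_0^\theta\big(1-(1+\varrho)x\big)(\theta-x)\,dx+\frac{\theta^3}3,$$

which is the second line. □

*Proof of Theorem 3:* Let $\tau\in Z$. By (C),

$$q(\tau+x)=q(\tau)+g_\tau(x)+o(|x|)$$

with $g_\tau$ linear on each half-line. We have $q(\tau)\in[a,b]$, for otherwise $\bar u$ would be constant near $\tau$. Thus $q(\tau)=\bar u(\tau)$.

Let $K_\tau$ be the tangent cone of $[a,b]$ at $\bar u(\tau)$ and $\psi_\tau=\pi_{K_\tau}(g_\tau)$. For small $|y|$ and $|x|$,

$$\pi(\bar u(\tau)+y)=\bar u(\tau)+\pi_{K_\tau}(y),\qquad\bar u(\tau+x)=\bar u(\tau)+\psi_\tau(x)+o(|x|).\tag{4.6}$$

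Lemma 8 applies with $\sigma=\sigma_\tau$. It provides $W^\tau_\theta$, $L^\tau_\theta$, and a function $\Phi_\tau:=\Psi$ with the asserted properties.

The measure $\mu=|\bar u''|$ on $(0,T)$ is finite, and its atoms have the masses $\sigma_\tau$. Fix $\varepsilon\in(0,1)$. Let $Z_\varepsilon$ be the finite set of kinks with $\sigma_\tau\ge\varepsilon$, and let $\mu_\varepsilon$ be $\mu$ without these atoms. By compactness of $[0,T]$, for small $h$,

$$\mu_\varepsilon(I)\le\varepsilon\quad\text{for all intervals with }|I|\le4h.\tag{4.7}$$

The constants below do not depend on $\varepsilon$. We define

$$\ell_h(t)=h\sum_{\tau\in Z_\varepsilon}L^\tau_{\tau/h}(t/h),\qquad v=I_h(\bar u+\ell_h).$$

*Step 1: Interpolation error.* Up to an element of $U_h$, the function $\bar u+\ell_h$ equals $\tilde u=\bar u-\sum_{\tau\in Z_\varepsilon}\psi_\tau(\cdot-\tau)$, and $|\tilde u''|=\mu_\varepsilon$. By (4.7),

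$$\|\bar u+\ell_h-v\|_2^2=\|\tilde u-I_h\tilde u\|_2^2\le h^3\sum_i\mu_\varepsilon\big((t_{i-1},t_i)\big)^2\le c\,\varepsilon h^3.$$

*Step 2: Residual.* Fix an integer $k\ge2$. Call $t_i$ *near* if $|t_i-\tau|\le kh$ for some $\tau\in Z_\varepsilon$, and *far* otherwise.

For a near node we have, uniformly on $[t_{i-1},t_{i+1}]$,

$$q(t)=\bar u(\tau)+h\,g_\tau\Big(\frac{t-\tau}h\Big)+o(h),\qquad v(t)=\bar u(\tau)+h\,W^\tau_{\tau/h}(t/h)+o(h).$$

The other kinks contribute exponentially small terms by (4.5). Now (4.4) and (4.6) give $R_i(v)=o(h)$. The number of near nodes is bounded, so they contribute $o(h^3)$ to $|R(v)|_2^2$.

For a far node, (3.2) and (4.5) give

$$|R_i(v)|\le|R_i(I_h\bar u)|+ch\sum_{\tau\in Z_\varepsilon}\sigma_\tau2^{-|i-\tau/h|}.$$

Over the far nodes, the last term has $|\cdot|_2$-norm at most $c2^{-k}h^{3/2}$. For far nodes with $2\le i\le n-2$, Lemma 5 and (4.1) yield

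$$|R_i(I_h\bar u)|\le cE([t_{i-2},t_{i+2}])\le ch\,\mu_\varepsilon\big((t_{i-2},t_{i+2})\big).$$

By (4.7), these terms have squared norm at most $c\varepsilon h^3$.

It remains to treat $i\in\{0,1\}$, the other end being symmetric. We have $|\langle\bar u-I_h\bar u\rangle_i|\le h\mu((0,2h))=o(h)$. If the contact points do not accumulate at $0$, then $\beta_i=0$ for small $h$. If they do, then $\bar u'(0+)=0$, and (2.1) gives $\beta_i=o(h)$. In both cases $R_i(I_h\bar u)=o(h)$.

We apply Lemma 2, use Step 1, and let first $h\to0$ and then $k\to\infty$. This gives

$$\limsup_{h\to0}\,h^{-3/2}\|w_h-\bar u-\ell_h\|_2\le c\sqrt\varepsilon.\tag{4.8}$$

*Step 3: Conclusion.* By (4.5), the functions $h^{-3/2}\ell_h$ are bounded in $U$ and tend to zero uniformly outside every neighbourhood of $Z_\varepsilon$. Hence they converge weakly to zero, and compactness gives $\|S\ell_h\|_Y=o(h^{3/2})$. By (3.3), estimate (4.8) therefore also holds with $u_h$ in place of $w_h$.

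Again by (4.5), mixed terms and tails outside $[0,T]$ are negligible, so

$$h^{-3}\|\ell_h\|_2^2=\sum_{\tau\in Z_\varepsilon}\sigma_\tau^2\Phi_\tau(\tau/h)+o(1).$$

This sum is bounded independently of $h$ and $\varepsilon$. The kinks outside $Z_\varepsilon$ contribute at most $c\varepsilon\sum\sigma_\tau$ to the series in (2.4). Letting $\varepsilon\to0$ proves (2.4). □

*Proof of Corollary 1:* The series in (2.4) converges uniformly in $h$, and $\tau/h=n\tau/T$.

For finitely many kinks, Dirichlet's approximation theorem provides arbitrarily large $n$ for which all $n\tau/T$ are as close to integers as we wish. This proves (i).

If $\tau\in Z$, then $\tau/T\notin\mathbb Z$, so the distance from $n\tau/T$ to $\mathbb Z$ does not tend to zero. Hence $\Phi_\tau(\tau/h)$ does not tend to zero. This proves (ii).

On $[\theta_0-1,\theta_0]$, the only interior local maximum of $\Phi$ is $\Phi(1/2)=(\sqrt3-1)/48$. The value at both end points is the larger number $\sqrt3/108$. This proves the inequality in (iii). Equality in the independent case follows from Kronecker's theorem, applied to finite subsets of $Z$. □

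**Remark 2** The sufficiency part of Theorem 1 extends to two variables for Lipschitz controls. Let $U=L^2(\Omega)$ with a bounded polygon $\Omega\subset\mathbb R^2$. Let $U_h$ consist of the continuous piecewise linear functions on quasi-uniform, shape-regular triangulations of maximal diameter $h$. Assume that $\bar u$ is Lipschitz continuous and that the $L^2$-norm of $\Delta_y^2\bar u$ over $\{x\mid[x,x+2y]\subset\Omega\}$ is $O(|y|^{3/2})$. Then (2.2) holds without any assumption on $\bar p$.

To prove this, let $v$ be the modified interpolant of [1], [6]. Its value at a node is $a$ or $b$ if $\bar u$ attains that bound on an adjacent triangle, and is the value of $\bar u$ otherwise. For small $h$ it is well defined, and $(\lambda,v-\bar u)_U=0$. Hence

$$\tfrac\nu2\|u_h-\bar u\|_U^2\le J(u_h)-J(\bar u)\le J(v)-J(\bar u)\le c\|v-\bar u\|_U^2.$$

For each triangle, let $Q$ be the square of side $6h$ centred at its barycentre. If $Q\subset\Omega$, the proof of Lemma 5 gives $|\bar u-v|\le6E(Q)$ on the triangle. These squares have bounded overlap, and the averaged Whitney inequality holds on squares [9]. The proof of Lemma 4 thus applies with $2^{j}$ in place of $2^{j/2}$, and it gives $\sum h^2E(Q)^2\le ch^3$ because $3/2>1$. The remaining triangles have total area $O(h)$, and $|\bar u-v|\le ch$ on them. Hence $\|\bar u-v\|_U^2\le ch^3$.

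## 5 Numerical tests and counterexamples

**Test 1:** We compare Theorem 3 with the computation reported in [16, Test 2]. There $T=1+\ln2$, and $S$ is the compact solution operator of an ordinary differential equation. The adjoint state is smooth. The only kink is $\tau=1$, with $\sigma_\tau=2$ and the bound active on the left. Theorem 3 gives

$$n^{3/2}\|\bar u-u_h\|_U=2T^{3/2}\sqrt{\Phi(n/T)}+o(1).$$

The last column of the table is quoted from [16].

| $n$ | $n/T$ modulo $1$ | $2T^{3/2}\sqrt{\Phi(n/T)}$ | computed value |
|---|---|---|---|
| 8 | 0.7249 | 0.5297 | 0.4807 |
| 16 | 0.4499 | 0.5403 | 0.5442 |
| 32 | −0.1003 | 0.2508 | 0.2669 |
| 64 | −0.2006 | 0.5270 | 0.5378 |
| 128 | 0.5989 | 0.5344 | 0.5340 |
| 256 | 0.1977 | 0.3628 | 0.3623 |

The formula explains the irregular variation of the computed values without any fitted parameter.

The other two tests are analytic and share one construction. Let $[a,b]=[0,1]$ and $\nu=1$. Given a continuous $f:[0,T]\to[0,1]$, put

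$$q=f-\mathbf 1_{\{f=0\}},\qquad Y=\mathbb R,\qquad Su=(q,u)_U,\qquad y_d=Sf+1.$$

Then $S^*(Sf-y_d)=-q$ and $\pi(q)=f$. By Lemma 1, $\bar u=f$ and $\lambda=-\mathbf 1_{\{f=0\}}$. The operator $S$ has rank one, and the adjoint state is bounded.

**Test 2:** *Condition (A′) does not imply (B′), and the logarithm in Theorem 1 is sharp.*

Let $T=1/2$. Choose a smooth $1$-periodic function $\varphi$ with values in $[0,1]$ such that $\varphi(0)=1$ and $\varphi=0$ on $[1/4,3/4]$. Put

$$f(0)=0,\qquad f(t)=t\,G(\log_2(1/t)),\qquad G(x)=x\,\varphi(\log_2x).$$

Since $G'$ and $G''$ are bounded on $[1,\infty)$, we have $|f''(t)|\le c/t$. Therefore

$$|\Delta_\delta^2f(x)|\le c\int_0^{2\delta}\frac{y}{x+y}\,dy\le c\min\{\delta,\delta^2/x\},$$

which gives (A′).

Now let $h=2^{-2^j}$. Then $f(h)=h\log_2(1/h)$, and $f$ vanishes on $[h^{3/2},h^{5/4}]$. Hence

$$-\langle\lambda\rangle_1\ge h^{-2}\int_{h^{3/2}}^{h^{5/4}}t\,dt=\tfrac12(h^{1/2}-h).$$

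For large $j$ it follows that $\beta_1=h\log_2(1/h)$. By (4.3),

$$\|\bar u-u_h\|_U\ge c\,h^{3/2}\ln(1/h)$$

along this sequence.

**Test 3:** *For $0<s\le1/2$, the condition $\bar u\in N_2^s$ does not imply the order $s$.*

Let $T=1$ and $d(x)=\operatorname{dist}(x,\mathbb Z)$. For $k\ge1$ put $h_k=2^{-4^k}$, $\eta_k=h_k^{s/2}$, and $J_k=[2^{-k},2^{1-k}]$. Define

$$f=\sum_{k\ge1}f_k,\qquad f_k(t)=2^{-k}h_k^s\,\ln^+\!\big(d(t/h_k)/\eta_k\big)\,\mathbf 1_{J_k}(t).$$

Then $0\le f_k\le2^{-k}\eta_k$, and $f$ is continuous. Splitting the integral at $d(x)=2|y|$ shows

$$\int_0^1|\ln d(x+y)-\ln d(x)|^2\,dx\le c\min\{1,|y|\}\le c|y|^{2s}.$$

Taking positive parts does not increase differences. The restriction to $J_k$ adds at most $2^{-k}(2\delta)^{1/2}$ to the norm of a difference with step $\delta$. Thus $\|f_k(\cdot+\delta)-f_k\|_2\le c2^{-k}\delta^s$, and $f\in N_2^s$.

Let $h=h_k$, and let $t_i$ be an interior node of $J_k$. Since $f$ vanishes for $|t-t_i|\le\eta_kh$, we have $\langle q\rangle_i\le2^{-k}\eta_k-\eta_k<0$. By (3.2) and $w_h\ge0$, this forces $w_h(t_i)=0$. So $w_h$ vanishes on $J_k$ except possibly on its first and last grid interval.

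On half of each grid interval we have $d(t/h)\ge1/4$. For large $k$, Lemma 3 therefore gives

$$\|\bar u-u_h\|_U\ge c\,2^{-3k/2}h^s\ln\frac1{4\eta_k}\ge c\,2^{k/2}h^s.$$

The error is not $O(h^s)$. Hence the range $s>1/2$ in the $L^2$-case of Theorem 2 cannot be extended downwards.

## References

[1] T. Apel, M. Mateos, J. Pfefferer, and A. Rösch. Error estimates for Dirichlet control problems in polygonal domains. arXiv:1704.08843.

[2] N. Arada, E. Casas, and F. Tröltzsch. Error estimates for the numerical approximation of a semilinear elliptic control problem. *Comput. Optim. Appl.*, 23:201–229, 2002.

[3] R. Becker and B. Vexler. Optimal control of the convection-diffusion equation using stabilized finite element methods. *Numer. Math.*, 106:349–367, 2007.

[4] G. J. Butler and F. B. Richards. An $L_p$ saturation theorem for splines. *Canad. J. Math.*, 24:957–966, 1972.

[5] E. Casas. Using piecewise linear functions in the numerical approximation of semilinear elliptic control problems. *Adv. Comput. Math.*, 26:137–153, 2007.

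[6] E. Casas and M. Mateos. Error estimates for the numerical approximation of Neumann control problems. *Comput. Optim. Appl.*, 39:265–295, 2008.

[7] Z. Ciesielski. Properties of the orthonormal Franklin system. *Studia Math.*, 23:141–157, 1963.

[8] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, Berlin, 1993.

[9] R. A. DeVore and V. A. Popov. Interpolation of Besov spaces. *Trans. Amer. Math. Soc.*, 305:397–414, 1988.

[10] R. Falk. Approximation of a class of optimal control problems with order of convergence estimates. *J. Math. Anal. Appl.*, 44:28–47, 1973.

[11] F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner. Quasi-best approximation in optimization with PDE constraints. arXiv:1904.07049.

[12] T. Geveci. On the approximation of the solution of an optimal control problem governed by an elliptic equation. *RAIRO Anal. Numér.*, 13:313–328, 1979.

[13] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.*, 30:45–61, 2005.

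[14] C. Meyer and A. Rösch. Superconvergence properties of optimal control problems. *SIAM J. Control Optim.*, 43:970–985, 2004.

[15] C. Meyer and A. Rösch. $L^\infty$-estimates for approximated optimal control problems. *SIAM J. Control Optim.*, 44:1636–1649, 2005.

[16] A. Rösch. Error estimates for linear-quadratic control problems with control constraints. Preprint 740-2002, Institut für Mathematik, TU Berlin, 2002. Journal version: *Optim. Methods Softw.*, 21:121–134, 2006. Our references follow the preprint.

[17] G. Savaré. On the regularity of the positive part of functions. *Nonlinear Anal.*, 27:1055–1074, 1996.

[18] B. Sendov and V. A. Popov. *The Averaged Moduli of Smoothness*. Wiley, Chichester, 1988.
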